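# The Reward Hypothesis as a Theorem of Continual Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Deviation regret evaluates an agent in each of the worlds created by its own history, with no assumption about the environment. It does assume that the agent's goal is an expected discounted sum of scalar rewards. We remove this assumption and determine which goals an agent can meet. A goal may be any continuous comparison between distributions over futures, with a finite memory of the past. It may be risk-sensitive, intransitive or incomplete, and the agent may have several goals at once. We prove that deviation regret can vanish in every environment, for every finite action set, if and only if a single scalar reward signal bounds each goal by a difference of expected discounted returns. When such a signal exists, an explicit agent has regret $O(T^{-1/2})$ against any finite set of deviations. Otherwise, given enough actions, every agent has non-vanishing regret against a constant action in some environment. For a memoryless antisymmetric comparison, the bound is an equality and the reward is Markov. The axioms behind the reward hypothesis then follow from the possibility of continual learning.

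## Contributions

1. We characterize the continuous goals for which deviation regret can vanish in every history process. They are exactly those enforced by one reward signal.

   **Context:** Elelimy et al. (2025) assume the reward hypothesis and show that deviation regret can be estimated. They leave open whether it can be minimized.

2. We derive transitivity, independence and temporal $\gamma$-indifference from the existence of a successful learner.

   **Context:** Bowling et al. (2023) take these properties as axioms and derive a Markov reward from them.

3. We give an agent that attains every attainable family of goals, with regret polynomial in the effective horizon.

   **Context:** The agent combines exponential weights (Auer et al., 2002), the fixed-point step used for swap regret (Blum & Mansour, 2007), and the followon trace (Sutton et al., 2016).

## 1 Introduction

"Let $r$ be the reward function" is usually all that a reinforcement learning (RL) paper says about what its agent is for. Behind the phrase stands the reward hypothesis, according to which every goal can be thought of as maximizing the expected cumulative sum of a scalar signal. Elelimy et al. (2025) recently rebuilt the foundations of RL for continual learning. They replaced Markov decision processes (MDPs) with history processes. Extending the hindsight rationality of Morrill et al. (2021), they proposed judging an agent by its regret for not deviating in the worlds it actually encounters. The reward hypothesis survived this rebuilding as an assumption. Could it be shed too?

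The existing case for reward is axiomatic. In the tradition of Koopmans (1960), Pitis (2019), Shakerinava & Ravanbakhsh (2022) and Bowling et al. (2023) identify conditions under which a preference has a Markov reward. The conditions of Bowling et al. are the four von Neumann–Morgenstern axioms and a fifth, temporal $\gamma$-indifference. A designer is free to reject them, and many natural goals have no Markov reward (Abel et al., 2021; Skalse & Abate, 2023). Optimal policies can even exist for preferences that no reward expresses (Colaço Carr et al., 2024). Some particular goals are known to resist learning, including mean–variance criteria in online learning (Even-Dar et al., 2006) and temporal-logic objectives in unknown MDPs (Yang et al., 2022). To our knowledge, no earlier work says which goals a continual learner can meet in general.

In the first part of this paper, we define deviation regret for goals that need not satisfy the rationality axioms. In the second part, we show that if any agent can meet such goals in every environment, then an agent that learns from one scalar reward can. The expectation, the cumulative sum and the scalar signal are all conclusions of the theorem. In this sense, deviation regret with reward is a complete evaluation measure: every attainable guarantee in our class follows from a guarantee about reward.

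## 2 Goals as Comparisons Between Futures

We use the formalism of Elelimy et al. (2025). The action set $\mathcal A$ and observation set $\mathcal O$ are finite, and $\mathcal H=\bigcup_{n\ge0}(\mathcal A\times\mathcal O)^n$ is the set of histories. An *environment* is a map $e:\mathcal H\times\mathcal A\to\Delta(\mathcal O)$, and an *agent* is a map $\lambda:\mathcal H\to\Delta(\mathcal A)$.

Let $\Pi$ be a finite set of *policies*, each a map $\mathcal H\to\Delta(\mathcal A)$. This includes policies that see only a state representation. A *learning rule* $\sigma:\mathcal H\to\Delta(\Pi)$ draws a policy at each step and acts with it. A *deviation* is a map $\phi:\Pi\to\Pi$, and the rule $\phi(\sigma)$ applies $\phi$ to every policy drawn. When $\Pi$ consists of the constant policies, every agent is a learning rule and "always play $a$" is a deviation, which we denote by $a$.

A *word* is a finite string of observations, and $\varnothing$ is the empty word. We write $H_t$ for the random history at time $t$ and $W_t$ for its word. A *future* is an element of $\Omega=\mathcal O^{\mathbb N}$, and a *prospect* is a probability distribution on $\Omega$. Prospects converge when their laws of the first $n$ observations converge for every $n$. This makes the set $\mathcal P$ of prospects compact. The prospect produced by following behavior $\beta$ from history $h$ is $P_h^\beta$.

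For a signed measure $D$ on $\Omega$, we write $\langle u,D\rangle=\int u\,dD$. We write $D[w]$ for the mass of the futures beginning with $w$, and $w\cdot D$ for the image of $D$ under prepending $w$.

A goal may remember the past through a finite deterministic automaton that reads observations. The automaton has state set $Q$ and initial state $q_0$, and reading $w$ from $q$ leads to $qw$. We assume that each state can be reached from every other by some word. This places no restriction on the environment. The goal is *memoryless* if $|Q|=1$.

**Definition 1.** A *goal* is a collection of continuous functions $C_q:\mathcal P\times\mathcal P\to[-1,1]$, one for each $q\in Q$, with $C_q(\nu,\nu)=0$ for all $\nu$. We abbreviate $C_{q_0w}$ to $C_w$. Its *deviation regret* is

$$
\rho_T^C(\phi,\sigma,e)=\frac1T\sum_{t=1}^T C_{W_{t-1}}\Big(P^{\phi(\sigma)}_{H_{t-1}},\,P^{\sigma}_{H_{t-1}}\Big).
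$$

The number $C_q(\mu,\nu)$ measures how much the agent regrets having $\nu$ when it could have had $\mu$. Taking a difference of expected discounted returns recovers the original deviation regret, up to scale. Other choices include a difference of risk measures, a net win rate under pairwise judgments, and the smallest of several differences in value.

We consider a finite family of goals $C^1,\dots,C^J$ on a common automaton, and ask only that the agent compete with constant actions.

**Definition 2.** The family is *attainable* if, for every finite $\mathcal A$ and every $\varepsilon>0$, some agent $\lambda$ satisfies

$$
\limsup_{T\to\infty}\ \mathbb E\,\rho_T^{C^j}(a,\lambda,e)\le\varepsilon
$$

for every goal $j$, action $a$ and environment $e$.

Next we say what it means for reward to suffice. A *reward signal* is a pair of functions $r,\gamma$ from nonempty words to $[0,1]$ with $r+\gamma\le1$. The discount may vary from step to step, as in White (2017). The *return* after the word $w$ is

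$$
G_w(\omega)=\sum_{k\ge1} r(w\omega_{1:k})\prod_{1\le l<k}\gamma(w\omega_{1:l}).
$$

The condition $r+\gamma\le1$ normalizes returns to $[0,1]$. Following Sutton et al. (2016), an *interest* is a function $i$ from words to $[0,1]$. Its *followon trace* is given by $F(\varnothing)=i(\varnothing)$ and $F(wx)=i(wx)+\gamma(wx)F(w)$. A bound on $F$ is an effective horizon. For a constant discount $\gamma<1$, one bound is $1/(1-\gamma)$.

**Definition 3.** A reward signal *enforces* a goal $C$ if there is an interest $i$ with bounded followon trace such that

$$
C_w(\mu,\nu)\le i(w)\,\langle G_w,\mu-\nu\rangle\qquad\text{for all }w,\mu,\nu. \tag{1}
$$

**Remarks.** Under (1), regret for the goal is at most interest-weighted regret for the reward, on every trajectory of every agent. The signal depends only on the goal. It is the same for all environments, action sets and deviations.

## 3 Reward as a Consequence of Attainability

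### 3.1 The Characterization

The obstruction to attainability will be a set of changes that each look favorable when offered but together change nothing.

**Definition 4.** An *improvement* for goal $j$ at state $q$ is a signed measure that can be written as a finite sum

$$
D=\sum_l\alpha_l(\mu_l-\nu_l),\qquad \alpha_l>0,\qquad \sum_l\alpha_l\,C^j_q(\mu_l,\nu_l)>0,
$$

where the $\mu_l$ and $\nu_l$ are prospects. The last sum is its *gain*. Let $\mathcal I_q^j$ be the set of these improvements. A *pump* at $q$ is a finite set $\mathcal T$ of pairs $(w,j)$, at least one with $w=\varnothing$, together with improvements $D_{wj}\in\mathcal I^j_{qw}$ such that

$$
\sum_{(w,j)\in\mathcal T} w\cdot D_{wj}=0.
$$

**Theorem 1 (Attainable goals).** *For a finite family of goals, the following are equivalent.*

1. *The family is attainable.*
2. *There is no pump at any state.*
3. *A single reward signal enforces every goal in the family.*
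4. *For all finite sets $\mathcal A$, $\Pi$ and $\Phi$ of actions, policies and deviations, some learning rule has $\mathbb E\,\rho_T^{C^j}(\phi,\sigma,e)\le O(T^{-1/2})$, uniformly over goals $j$, deviations $\phi\in\Phi$ and environments $e$.*

Statement 4 implies statement 1 by taking constant policies and constant deviations. The other three implications are Theorems 2, 3 and 4, which are proved in the Appendix.

**Theorem 2 (A pump defeats every agent).** *If there is a pump, then there are a finite action set and a constant $\kappa>0$ with the following property. For every agent $\lambda$, some goal $j$, action $a$ and environment $e$ satisfy $\limsup_T\mathbb E\,\rho_T^{C^j}(a,\lambda,e)\ge\kappa$.*

The name comes from the money-pump arguments of decision theory (Davidson et al., 1955; Green, 1987). Those arguments assume that the victim accepts each favorable trade. Here the agent is arbitrary and may refuse. Its regret must also be witnessed by one fixed action, and negative regret in some worlds can offset positive regret in others.

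The proof scales the trades according to the agent's own probabilities of accepting them, so that their effects on earlier worlds cancel exactly. It then concentrates the gains on one action that the agent cannot identify.

**Theorem 3 (Without a pump, there is a reward).** *If there is no pump at any state, then a single reward signal enforces every goal in the family.*

This step is a separation argument. It is analogous to the construction of consistent prices in an arbitrage-free market with transaction costs (Jouini & Kallal, 1995). Sunehag & Hutter (2011) also use separation to study rational agents.

Call a goal *antisymmetric* if $C_q(\mu,\nu)=-C_q(\nu,\mu)$. Such a goal makes a judgment about every pair of prospects, although its judgments may be cyclic. For these goals, enforcement becomes exact representation.

**Corollary 1 (The reward hypothesis).** *Let $C$ be antisymmetric, with no $C_q$ identically zero. Then $C$ is attainable if and only if there are continuous $U_q:\Omega\to\mathbb R$, rewards $R(q,x)\in\mathbb R$ and discounts $\gamma(q,x)\ge0$ such that*

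$$
C_q(\mu,\nu)=\langle U_q,\mu-\nu\rangle,\qquad U_q(x\omega)=R(q,x)+\gamma(q,x)\,U_{qx}(\omega). \tag{2}
$$

*If such a goal is attainable and memoryless, then every $\gamma(x)<1$ and $U(\omega)=\sum_{k\ge1}R(\omega_k)\prod_{l<k}\gamma(\omega_l)$.*

In the memoryless case, (2) is the representation in the Markov Reward Theorem of Bowling et al. (2023), with infinite futures in place of finite histories. The relation $C(\mu,\nu)\ge0$ is therefore transitive and satisfies independence and temporal $\gamma$-indifference. With memory, (2) describes a reward machine (Toro Icarte et al., 2018) with variable discounts, on the goal's own automaton.

### 3.2 An Agent for Every Attainable Family

Suppose $(r,\gamma)$ enforces each $C^j$ with interest $i^j$, and that $L\ge1$ bounds all the followon traces. Write $r_t=r(W_t)$, $\gamma_t=\gamma(W_t)$ and $i_t^j=i^j(W_{t-1})$. The agent keeps a score for each of the $K=J|\Phi|$ pairs $\xi=(j,\phi)$.

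**Algorithm 1.** Run in epochs of lengths $n=1,2,4,\dots$. At the start of each epoch, set all $z(\xi)$, $f(\xi)$ and $S(\xi)$ to zero, and put

$$
\eta=\frac16\sqrt{\frac{\ln(2K)}{LKn}},\qquad \tau=16\eta LK.
$$

If $\tau>1$, follow any fixed policy for the epoch. Otherwise, at each step $t$:

1. Set $p_t(\xi)\propto\exp(\eta S_{t-1}(\xi))$ and $m_t(\xi)=(1-\tau)p_t(\xi)+\tau/K$.
2. Set $y_t(\xi)=i_t^j+\gamma_{t-1}z_{t-1}(\xi)$ and $f_t(\xi)=i_t^j+\gamma_{t-1}f_{t-1}(\xi)$.
3. Choose $\sigma_t\in\Delta(\Pi)$ such that
$$
\sum_\xi m_t(\xi)\,y_t(\xi)\,\big(\phi(\sigma_t)-\sigma_t\big)=0. \tag{3}
$$
4. Draw a policy from $\sigma_t$, take its action $A_t$, and observe the outcome.
5. Update
$$
z_t(\xi)=y_t(\xi)\,\frac{\phi(\sigma_t)(A_t\mid H_{t-1})}{\sigma_t(A_t\mid H_{t-1})},\qquad S_t(\xi)=S_{t-1}(\xi)+r_t\big(z_t(\xi)-f_t(\xi)\big).
$$

Here $\sigma_t(a\mid h)$ is the action probability after averaging over policies. Equation (3) either is vacuous or asks for a stationary distribution of a finite Markov chain, so it has a solution. We break ties by a fixed rule and set ratios with denominator zero to zero. The algorithm is then a function of the history, as a learning rule must be.

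**Theorem 4 (Learning from the reward).** *For every environment, goal $j$, deviation $\phi\in\Phi$ and $T\ge1$, Algorithm 1 satisfies*

$$
\mathbb E\,\rho_T^{C^j}(\phi,\sigma,e)\le45\sqrt{\frac{LK\ln(2K)}{T}}.
$$

Products of importance ratios can ordinarily grow exponentially with the horizon. Equation (3) prevents this, because the weighted sum of the traces is unchanged by the ratio update whichever action is drawn.

In the setting of Elelimy et al. (2025), take rewards in $[0,1]$, a constant $\gamma<1$ and an infinite evaluation horizon. In their units, the bound is $45(1-\gamma)^{-3/2}\sqrt{|\Phi|\ln(2|\Phi|)/T}$. Liu & Su (2020) prove square-root bounds for a related measure in finite MDPs.

### 3.3 Illustrative Examples

**Cyclic judgments.** Let the observations be rock, paper and scissors. Let $C(\mu,\nu)$ be the probability that the first observation under $\mu$ beats an independent one under $\nu$, minus the probability that it loses. The three winning exchanges sum to the zero measure and have positive gain. They form a pump.

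**Sensitivity to risk.** Let $C(\mu,\nu)=V(\mu)-V(\nu)$, where $V$ is continuous but not affine, as with mean–variance or conditional value at risk. For some midpoint $\bar\mu=(\mu_1+\mu_2)/2$, we have $V(\mu_1)+V(\mu_2)\ne2V(\bar\mu)$. Then $(\mu_1-\bar\mu)+(\mu_2-\bar\mu)$, or its reverse, is a pump. This holds even when $V$ concerns only the next observation. In that case an agent that knew the environment could avoid all regret against constant actions, so the failure is one of learning.

**Truncated returns.** Let $\mathcal O=\{0,1\}$, and compare expectations of $(\omega_1+\omega_2)/2$. Write $\delta_v$ for the point mass on $v$ followed by zeros. Both

$$
D_\varnothing=(\delta_{010}-\delta_{000})+2(\delta_{000}-\delta_{001}),\qquad D_0=(\delta_{00}-\delta_{10})+2(\delta_{01}-\delta_{00})
$$

have gain $1/2$, and prepending the observation $0$ to $D_0$ gives $-D_\varnothing$. This pump is a dynamic inconsistency in the sense of Strotz (1955).

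**An attainable goal that is not a utility.** For $b\in\{0,1\}$, let $U_b(\omega)=\sum_{k\ge1}2^{-k}\mathbf 1[\omega_k\ne\omega_{k-1}]$, with $\omega_0=b$. The memoryless goal $C(\mu,\nu)=\min_b\langle U_b,\mu-\nu\rangle$ counts regret only when both utilities agree. It is enforced by discount $1/2$ and a reward of $1/2$ for each change of observation.

No signal that depends only on the current observation enforces it. Such a signal would have a single return function $G$. Applying (1) in both directions to prospects that begin with $x$ would make $U_x$ an affine function of $G$, for both values of $x$. But $U_0$ and $U_1$ are not affinely related. The history dependence in Theorem 1 is therefore necessary.

## 4 Discussion

We consider several objections to reading Theorem 1 as a justification of reward.

**A history-dependent reward can express anything.** For one evaluation at one starting time, any continuous expected utility can be paid out as history-dependent reward. Theorem 1 makes a stronger demand: the same stream must serve every starting time and every goal. The first three examples admit no such stream. If the automaton instead counts fixed-length episodes and evaluates only at their starts, any expected utility of the episode is attainable, by paying it at the end. The temporal restriction comes from evaluating the agent in every world it enters.

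**Regret uses magnitudes, while preferences are ordinal.** Attainability does depend on the numerical scale. However, Corollary 1 applies to every continuous antisymmetric scale at once. If a preference has no Markov reward representation, then no memoryless antisymmetric goal with that sign pattern is attainable.

**Continuity excludes average reward.** Average reward is also unattainable. Let $\mathcal O=\{0,1\}$, compare expectations of $\liminf_n\frac1n\sum_{k\le n}\omega_k$, and fix an agent with two actions. In the all-zero environment, some action $a$ has probability at most $1/2$ of eventually being played forever. For each $s\ge1$, choose $n_s\ge s$ so that the probability of playing $a$ throughout $[s,n_s]$, but not forever after, is at most $2^{-s}/4$.

Now let the environment emit zeros until one of these intervals has been filled with $a$, and ones from then on. The agent triggers this with probability at most $3/4$. The deviation $a$ triggers it from every history. Expected regret is therefore at least $1/4$ for every $T$.

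**The hypotheses may be stronger than needed.** Continuity cannot simply be dropped. Comparing the sizes of the supports of the next observation admits a pump, yet a uniformly random agent never has positive regret. The quantifier over action sets is also needed. For a fixed $\mathcal A$, the uniformly random agent has zero regret for $C(\mu,\nu)=\sum_x(\mu[x]/|\mathcal A|-\nu[x])^+$, although this goal has a pump of the form $(\mu-\nu)+(\nu-\mu)$.

**Goals may concern actions, and real worlds may be benign.** Our goals concern observations. Theorem 4 also covers rewards that depend on actions, since the agent can append its action to each observation. Theorem 2 needs actions that the goal does not itself distinguish. It also uses the full freedom of history processes, including environments tailored to the agent. Other goals can be learnable in restricted classes of environments. For the goals considered here, a designer who gives up reward must take on some restriction of this kind.

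## 5 Conclusion and Future Work

We characterized the continuous goals that a continual learner can meet without assumptions about its world. Either a finite pump defeats every agent, or one scalar reward enforces all the goals and regret vanishes at a square-root rate. It remains open to compute the smallest achievable regret for an unattainable goal, to characterize attainability for a fixed action set, and to treat goals with unbounded memory.

## Appendix

### A Proof of Theorem 2

We construct a random environment with a secret target action, show that the interaction is independent of the target, and bound the regret against that target from below.

**Constants.** Fix a pump at $q$ and write $D_{wj}=\sum_l\alpha_{wjl}(\mu_{wjl}-\nu_{wjl})$. Rescale so that all the $\alpha_{wjl}$ together sum to one. Let $g>0$ be the smallest gain and $d$ the greatest length of a word in the pump. Set $D_{wj}=0$ outside $\mathcal T$, and define $\Psi_w=\sum_{v,j}v\cdot D_{wv,j}$. Then

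$$
\Psi_\varnothing=0,\qquad \Psi_w=0\ \text{ for }|w|>d,\qquad \Psi_w=\sum_jD_{wj}+\sum_{x\in\mathcal O}x\cdot\Psi_{wx}. \tag{4}
$$

Each $D_{wj}$ and $\Psi_w$ has total mass zero and gives every event a value in $[-1,1]$.

The goals are uniformly continuous. Choose $n>d$ so that each $C_s^j$ changes by at most $g/2$ when its arguments are replaced by prospects with the same laws of the first $n-d$ observations.

Extend each word of length $n$ to a word leading from $q$ back to $q$. By repeating these closed walks, we can give all the extensions a common length $M\ge n$. Put

$$
\epsilon=\frac{|\mathcal O|^{-n}}{4(d+1)},\qquad \kappa=\frac{\epsilon g}{16JM}.
$$

Let $\mathrm{TV}_N$ be total variation distance between the laws of the first $N$ observations. Uniform continuity and boundedness give $N$ and $B\ge2$ such that

$$
|C_s^j(\mu,\nu)-C_s^j(\mu,\nu')|\le\kappa+B\,\mathrm{TV}_N(\nu,\nu') \tag{5}
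$$

for all goals, states and prospects. Take an action set with $|\mathcal A|\ge B(M+N)/\kappa$, split into $J$ *types* of equal size. None of these choices depends on the agent. Now fix an agent $\lambda$.

**Blocks.** The environment first emits a fixed nonempty word leading to $q$. Time is then divided into blocks of length $M$. The first $n$ observations of a block are *live*. The rest follow the chosen extension, so every block begins at state $q$.

The history at the start of a block is its *root*. A *node* is an extension $h$ of the root by at most $d$ steps, and $w(h)$ is the word observed since the root. An action at $h$ is a *switch* if it differs from the last action of $h$. For $j\ge1$, let $p_{hj}$ be the probability that $\lambda$ switches to an action of type $j$. Let $p_{h0}$ be the probability that it does not switch. Let $\ell(h)$ be the product of the agent's action probabilities from the root to $h$.

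**Lemma 1 (Balancing the trades).** *For every root, there are numbers $c_{hj}\in[0,1]$, indexed by nodes $h$ and $0\le j\le J$, with the following properties. For $j\ge1$, $c_{hj}=0$ unless $(w(h),j)\in\mathcal T$. At every node, writing $w=w(h)$,*

$$
p_{h0}c_{h0}\Psi_w=\sum_{j\ge1}p_{hj}c_{hj}D_{wj}+\sum_{a,x}\lambda(a\mid h)\,c_{hax,0}\;x\cdot\Psi_{wx}, \tag{6}
$$

*where the last sum is zero at depth $d$. Finally,*

$$
\sum_h\ell(h)\sum_{j\ge1}c_{hj}\ge1. \tag{7}
$$

*Proof.* Define

$$
\Lambda'_h=\sum_{a,x}\lambda(a\mid h)\Lambda_{hax},\qquad \Lambda_h=\sum_{j\ge1}c_{hj}+\Lambda'_h.
$$

By backward induction, we construct a solution of (6) on the subtree of each $h$ such that $c_{h0}+\Lambda_h\ge1$. Start with $c_{h0}=1$ and $\Lambda_h=0$ at depth $d+1$, where there is no equation. Since (6) is homogeneous, a solution on a subtree may be scaled by any factor in $[0,1]$.

Take the inductive solutions for the children of $h$. Put $b_x=\sum_a\lambda(a\mid h)c_{hax,0}$, and let $x^*$ minimize $b_x$, with minimum $b$. Scale down the solutions under the other observations so that every $b_x$ equals $b$. The solutions under $x^*$ are untouched, so $b+\Lambda'_h\ge1$.

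Call an index $j\ge1$ *required* if $(w,j)\in\mathcal T$, and call $0$ required if $h$ is not the root. Every node has a required index. Set $c_{hj}=0$ for the other indices. By (4), equation (6) holds as soon as $p_{hj}c_{hj}=b$ for every required $j$. At the root, this uses $\Psi_\varnothing=0$.

Let $p^*$ be the least $p_{hj}$ among the required indices.

- If $b<p^*$, set each required $c_{hj}$ to $b/p_{hj}\in[b,1]$. Then $c_{h0}+\Lambda_h\ge b+\Lambda'_h\ge1$.
- If $b\ge p^*$, scale everything below $h$ so that $b=p^*$. Set each required $c_{hj}$ to $p^*/p_{hj}$, with $0/0=1$. One of these numbers equals $1$, so again $c_{h0}+\Lambda_h\ge1$.

At the root, $c_{h0}=0$ and $\Lambda_h$ is the left side of (7). ∎

Fix such numbers for every possible root.

**The environments.** Each block independently receives a *mode*. With probability $1/(1+\epsilon)$, the mode is *plain*. With probability $\epsilon\alpha_{wjl}/(1+\epsilon)$, it is $(w,j,l,\zeta)$, where $\zeta$ is uniform on $(0,1]$. For a sequence of modes $\theta$ and a target $k\in\mathcal A\cup\{\bot\}$, we define an environment $e^{k,\theta}$. The symbol $\bot$ means that there is no target.

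For a node $h$ with word $w$, and an action $a$ of type $j$, let

$$
V^k_{h,a}=\mathbf 1[a\text{ is a switch}]\,\big(c_{h0}\Psi_w+\mathbf 1[a\ne k]\,c_{hj}D_{wj}\big).
$$

In the plain mode, the probability of the live observations $o_{1:n}$ in response to the actions $a_{1:n}$ is

$$
|\mathcal O|^{-n}+\epsilon\sum_{s=0}^{d}V^k_{h_s,a_{s+1}}[o_{s+1:n}], \tag{8}
$$

where $h_s$ is the root followed by $a_1o_1\cdots a_so_s$. This is positive by the choice of $\epsilon$. Each $V$ has mass zero, so summing over $o_{t+1:n}$ removes all terms with $s\ge t$. Hence (8) sums to one, and its marginal on $o_{1:t}$ depends on no action after $a_t$. Ratios of successive marginals therefore define valid observation probabilities.

In mode $(w,j,l,\zeta)$, the environment first emits $w$, reaching some node $h$. This node is *open* if $k$ is an action of type $j$ and $\zeta\le c_{hj}$. If it is open and the next action is a switch to $k$, the remaining live observations follow $\mu_{wjl}$. Otherwise they follow $\nu_{wjl}$. Later actions in the block have no effect. Observation probabilities after impossible events within a block are arbitrary.

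**The target is invisible.** Average the response of a block over its mode. In the plain mode, a switch at $h$ to a target of type $j$ loses the term $\epsilon c_{hj}D_{wj}$, relative to having no target. This mode has probability $1/(1+\epsilon)$. The other modes add

$$
\frac{\epsilon}{1+\epsilon}\,c_{hj}\sum_l\alpha_{wjl}(\mu_{wjl}-\nu_{wjl})=\frac{\epsilon}{1+\epsilon}\,c_{hj}D_{wj}
$$

to that switch. The two changes cancel, so the averaged response does not depend on $k$.

Draw $k$ uniformly from $\mathcal A$, independently of $\theta$. Since modes are independent across blocks, $k$ is independent of the entire history of the interaction.

**Comparing prospects.** Fix $\theta$ and a target $k$ of type $j$. Let $h$ be a history of positive probability in $e^{k,\theta}$ that includes the initial word. Suppose that $k$ is not among its last $M$ actions. Let $\mu$ be the prospect of always playing $k$ from $h$ in $e^{k,\theta}$. Let $\bar\nu$ be the prospect of $\lambda$ from $h$ in $e^{\bot,\theta}$.

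We claim that $\mu=\bar\nu$ unless $h$ is an open node. At an open node, we claim that their first $n-|w|$ observations follow $\mu_{wjl}$ and $\nu_{wjl}$, respectively.

First suppose that $h$ is a node in a plain block. For a behavior $\beta$, multiply (8) by the probabilities of its remaining actions and sum over those actions. The law of the remaining live observations takes the form

$$
\big(X^{\mathrm{past}}_h+\epsilon X_h^\beta\big)/e_h.
$$

Here $e_h>0$ is the marginal of (8) at $h$, and $X_h^{\mathrm{past}}$ collects the uniform term and the earlier switches. Neither depends on $\beta$. Both are the same for targets $k$ and $\bot$, because $k$ has not been played in the block. The remaining term is zero at depth $d+1$ and satisfies

$$
X_h^\beta=\sum_a\beta(a\mid h)\Big(V_{h,a}+\sum_x x\cdot X^\beta_{hax}\Big).
$$

Under target $k$, always playing $k$ makes one switch, at $h$, so its term is $c_{h0}\Psi_w$. Under target $\bot$, backward induction and (6) give

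$$
X_h^\lambda=(1-p_{h0})c_{h0}\Psi_w+\sum_{j'\ge1}p_{hj'}c_{hj'}D_{wj'}+\sum_{a,x}\lambda(a\mid h)c_{hax,0}\;x\cdot\Psi_{wx}=c_{h0}\Psi_w.
$$

The two laws thus agree for the rest of the block. If $h$ is deeper than $d$, they also agree, since the remaining actions have no effect.

In mode $(w,j',l,\zeta)$, the constant behavior again switches only at $h$. It triggers $\mu_{wj'l}$ exactly when $h$ is open, which requires $j'=j$. Under target $\bot$, nothing is triggered. This proves the claim within the current block.

In each later block, the constant behavior never switches. Its live observations are uniform in the plain mode and follow $w\cdot\nu_{wj'l}$ in mode $(w,j',l,\zeta)$. Under target $\bot$, the agent produces these same laws from every root, because $X^\lambda_{\mathrm{root}}$ is a multiple of $\Psi_\varnothing=0$. The claim follows.

**Regret in one world.** Let $Y_t=C^j_{qw}(\mu_{wjl},\nu_{wjl})-g/2$ if $H_{t-1}$ is an open node, and let $Y_t=0$ otherwise. For $h=H_{t-1}$ as above, the claim, the choice of $n$ and the condition $C(\nu,\nu)=0$ give

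$$
C^j_{W_{t-1}}(\mu,\bar\nu)\ge Y_t.
$$

From $h$, the environments $e^{k,\theta}$ and $e^{\bot,\theta}$ respond identically until $k$ is played. So the actual prospect $P_h^\lambda$ differs from $\bar\nu$ in $\mathrm{TV}_N$ by at most the probability of playing $k$ in the next $N$ steps. By (5),

$$
C^j_{W_{t-1}}\big(P^k_{H_{t-1}},P^\lambda_{H_{t-1}}\big)\ \ge\ Y_t-\kappa-B\,\Pr\big(k\in\{A_{t-M},\dots,A_{t+N-1}\}\mid H_{t-1},k,\theta\big), \tag{9}
$$

where nonpositive time indices are omitted. Inequality (9) also holds if $k$ is among the last $M$ actions. In that case the probability is one, $Y_t\le1$ and $B\ge2$.

**Combining the estimates.** Given a root, $k$ is uniform and the new mode is independent of it. In a mode with word $w$, each node $h$ with $w(h)=w$ is reached with probability $\ell(h)$. By (7), the conditional expectation of the sum of $Y_t$ over the block is

$$
\frac{\epsilon}{J(1+\epsilon)}\sum_h\ell(h)\sum_{j\ge1}c_{hj}\sum_l\alpha_{wjl}\Big(C^j_{qw}(\mu_{wjl},\nu_{wjl})-\frac g2\Big)\ \ge\ \frac{\epsilon g}{4J}=4M\kappa,
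$$

where $w=w(h)$ inside the sum.

Since $k$ is independent of the actions, the last term of (9) has expectation at most $B(M+N)/|\mathcal A|\le\kappa$ in magnitude. Consider the regret against $k$ for the goal given by its type. Averaged over $(k,\theta)$, its expectation has limit inferior at least $4\kappa-2\kappa$. Regrets are bounded, so the reverse Fatou lemma gives one pair $(k,\theta)$ for which the limit superior of the expected regret is at least $\kappa$. ∎

### B Proof of Theorem 3

Let $\mathcal M$ be the space of finite signed measures on $\Omega$ with total mass zero, under the total variation norm. Each nonzero $D\in\mathcal M$ equals $\frac12\|D\|(\mu-\nu)$ for two prospects. Adding it to an improvement changes the gain by at most $\frac12\|D\|$. Thus each $\mathcal I_q^j$ is open. It is also closed under addition and positive scaling.

Call $j$ *active* at $q$ if $C_q^j$ takes a positive value, or equivalently if $\mathcal I_q^j$ is nonempty. Say that $u$ *dominates* $C_q^j$ if $C_q^j(\mu,\nu)\le\langle u,\mu-\nu\rangle$ for all $\mu,\nu$.

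**Lemma 2.** *Let $j$ be active at $q$. Let $\chi$ be a nonzero linear functional on $\mathcal M$ that is nonnegative on $\mathcal I_q^j$. Then $\chi=\langle u,\cdot\rangle$ for a continuous $u$, and a positive multiple of $u$ dominates $C_q^j$.*

*Proof.* Since $\mathcal I_q^j$ is open, $\chi$ is strictly positive on it. The convex cone in $\mathbb R^2$ generated by the points $(\chi(\mu-\nu),C_q^j(\mu,\nu))$ therefore misses $\{(s,t):s\le0<t\}$. Separating these sets gives $a,b\ge0$, not both zero, with

$$
b\,C_q^j(\mu,\nu)\le a\,\chi(\mu-\nu)\qquad\text{for all }\mu,\nu.
$$

If $b=0$, exchanging $\mu$ and $\nu$ shows that $\chi=0$. If $a=0$, then $j$ is not active. So both are positive, and

$$
C_q^j(\mu,\nu)\le\tfrac ab\,\chi(\mu-\nu)\le-C_q^j(\nu,\mu).
$$

Both bounds tend to zero as $\mu\to\nu$. For a fixed $\nu_0$, the affine function $\mu\mapsto\chi(\mu-\nu_0)$ is therefore continuous on $\mathcal P$. Put $u(\omega)=\chi(\delta_\omega-\nu_0)$. This function is continuous, and $\chi(\mu-\nu_0)=\langle u,\mu\rangle$ for finitely supported $\mu$. Such prospects are dense, so the identity holds for all $\mu$. ∎

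**A utility that stays valid.** Suppose some $j_0$ is active at $q$. Consider all finite sums

$$
D_0+\sum_s w_s\cdot D_s,\qquad D_0\in\mathcal I_q^{j_0},\quad D_s\in\mathcal I^{j_s}_{qw_s},
$$

where the sum over $s$, and the words $w_s$, may be empty. These form a nonempty open convex set. The set does not contain zero, since merging terms with the same word and goal would then give a pump.

By the Hahn–Banach theorem, some linear functional $\chi$ is positive on this set. Scaling $D_0$ toward zero shows that $\chi(w\cdot D)\ge0$ for every $w$, $j$ and $D\in\mathcal I^j_{qw}$.

By Lemma 2, $\chi$ is represented by a continuous nonconstant function $u^q$. After a shift and a positive scaling, we may take $u^q$ to be *normalized*, meaning that its minimum is $0$ and its maximum is $1$. Applying Lemma 2 to $D\mapsto\chi(w\cdot D)$ gives the following property.

> (∗) If $j$ is active at $qw$ and $\omega\mapsto u^q(w\omega)$ is nonconstant, then a positive multiple of this function dominates $C^j_{qw}$.

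If no goal is active at $q$, put $u^q=0$.

**Extracting the reward.** We define a function $u_w$ for every word, starting from $u_\varnothing=u^{q_0}$. Given $u_w$, put

$$
r(wx)=\min_\omega u_w(x\omega),\qquad \gamma(wx)=\max_\omega u_w(x\omega)-r(wx).
$$

If $\gamma(wx)>0$, let $u_{wx}(\omega)=(u_w(x\omega)-r(wx))/\gamma(wx)$. Otherwise restart with $u_{wx}=u^{q_0wx}$. Each $u_w$ is continuous and is either normalized or zero. Hence $r,\gamma\ge0$ and $r+\gamma\le1$, and in both cases

$$
u_w(x\omega)=r(wx)+\gamma(wx)\,u_{wx}(\omega). \tag{10}
$$

Let $\Gamma(w,v)=\prod_{l=1}^{|v|}\gamma(wv_{1:l})$ for nonempty $v$. If this product is positive, then $u_{wv}$ is normalized. Iterating (10) therefore gives

$$
\Gamma(w,v)\le\max_{\omega,\omega'}\big(u_w(v\omega')-u_w(v\omega)\big). \tag{11}
$$

By uniform continuity, the right side tends to zero as $|v|\to\infty$. Iterating (10) now shows that $u_w=G_w$.

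If $j$ is not active at $q_0w$, set $i^j(w)=0$, and (1) holds. If it is active, then $u_w$ is normalized. It is also a positive affine transformation of $u^q(v\,\cdot)$, where $q$ is the state at the latest start or restart and $v$ is the word read since. By (∗), we can choose $i^j(w)>0$ so that $i^j(w)u_w$ dominates $C_w^j$. This is (1).

**Bounding the interest and its trace.** If no goal is ever active, all the interests are zero and we are done. Otherwise, let $c>0$ be the least value of $\max C_q^j$ over active pairs $(q,j)$. At an active word, domination gives $i^j(w)\ge c$. It also gives

$$
i^j(w)\big(u_w(\omega')-u_w(\omega)\big)\le-C_w^j(\delta_\omega,\delta_{\omega'}). \tag{12}
$$

In particular, $i^j(w)\le1$.

Choose $N\ge1$ so that $|C_q^j(\delta_\omega,\delta_{\omega'})|\le c/2$, for all $q$ and $j$, whenever $\omega$ and $\omega'$ share their first $N$ observations. By (11) and (12), $\Gamma(w,v)\le1/2$ whenever $j$ is active at $q_0w$ and $|v|\ge N$.

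Given a word, list its prefixes at which $j$ is active as $w_0,w_1,\dots$, from longest to shortest. The product of the discounts from $w_{s+N}$ to $w_s$ is at most $1/2$. Hence $w_s$ contributes at most $2^{-\lfloor s/N\rfloor}$ to the followon trace, and the trace is at most $2N$. ∎

### C Proof of Theorem 4

Consider the first $T\le n$ steps of an epoch of length $n$ with $\tau\le1$, numbered from $1$. Write $v_t=z_t-f_t$. Sums without an index run over $\xi$, and pathwise statements hold almost surely.

**The traces stay bounded.** Evaluate (3) at the action $A_t$ and divide by its probability. This gives $\sum m_tz_t=\sum m_ty_t$. Consequently $Z_t=\sum m_tv_t$ satisfies $Z_1=0$ and

$$
Z_{t+1}=\gamma_t\sum m_{t+1}v_t=\gamma_t\Big(Z_t+\sum(m_{t+1}-m_t)v_t\Big). \tag{13}
$$

At the end of the epoch, we define $m_{n+1}$ and $Z_{n+1}$ by the same formulas.

We show by induction that $Z_t\le L$. If this holds at time $t$, then $f_t\le L$ gives

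$$
\sum m_tz_t\le2L,\qquad z_t(\xi)\le\frac{2LK}{\tau}=\frac1{8\eta},\qquad \eta|v_t(\xi)|\le\frac18. \tag{14}
$$

The last inequality also uses $\eta L\le1/16$.

Let $\psi_t(s)=\ln\sum p_te^{sv_t}$. Its second derivative is the variance of $v_t$ under the distribution proportional to $p_te^{sv_t}$. For $0\le s\le\eta$, that distribution is at most $e^{1/4}p_t$, so

$$
\psi_t''(s)\le2\sum p_tv_t^2. \tag{15}
$$

Put $\beta_t=2\eta r_t\sum m_tv_t^2$. By (15) and (14),

$$
\sum(m_{t+1}-m_t)v_t=(1-\tau)\big(\psi_t'(\eta r_t)-\psi_t'(0)\big)\le\beta_t\le\frac{r_t}4\sum m_t(z_t+f_t)\le r_tL.
$$

Since $\gamma_t\le1-r_t$, equation (13) yields

$$
Z_{t+1}^+\le(1-r_t)Z_t^++\beta_t\le L.
$$

This completes the induction. Summing the first of these inequalities also gives

$$
\sum_{t\le T}r_tZ_t\le\sum_{t\le T}\beta_t. \tag{16}
$$

**The scores bound the regret.** Fix $\xi=(j,\phi)$. For every nonnegative function $X$ of $H_t$, expanding $z_t$ and changing measure gives

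$$
\mathbb E[z_t(\xi)X]=\mathbb E\sum_{s\le t}i_s^j\;\mathbb E^{\phi(\sigma)}\big[\gamma_s\cdots\gamma_{t-1}X\mid H_{s-1}\big]. \tag{17}
$$

To justify the change of measure, observe that by (3), whenever $y_u(\xi)>0$, every action possible under $\phi(\sigma_u)$ is possible under $\sigma_u$. Take a continuation that is possible under the deviation and has $i_s^j\gamma_s\cdots\gamma_{t-1}>0$. By induction along it, $y_u(\xi)>0$ for $s\le u\le t$. The continuation is therefore possible under $\sigma$.

Returns lie in $[0,1]$. Taking $X=r_t$ in (17), and expanding $f_t$ in the same way, shows that

$$
0\le\mathbb E\sum_{t\le T}r_tz_t(\xi)\le T,\qquad 0\le\sum_{t\le T}r_tf_t(\xi)\le T. \tag{18}
$$

These two sums give the interest-weighted returns of the deviation and of the agent, truncated at $T$. Truncation only lowers the agent's return. It lowers the deviation's return from time $s$ by at most $\gamma_s\cdots\gamma_T$. By (17) and (14), the expected interest-weighted total of these losses is at most $\mathbb E[\gamma_Tz_T(\xi)]\le1/(8\eta)$. This holds whatever the rule does in later epochs. By (1),

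$$
\mathbb E\sum_{t\le T}C^j_{W_{t-1}}\big(P^{\phi(\sigma)}_{H_{t-1}},P^\sigma_{H_{t-1}}\big)\le\mathbb E\,S_T(\xi)+\frac1{8\eta}. \tag{19}
$$

**Bounding the scores.** The exponential weights telescope to give $\eta S_T(\xi)-\ln K\le\sum_{t\le T}\psi_t(\eta r_t)$. By (15),

$$
\psi_t(\eta r_t)\le\eta r_t\sum p_tv_t+\eta^2r_t^2\sum p_tv_t^2.
$$

Multiply by $(1-\tau)/\eta$, substitute $(1-\tau)p_t=m_t-\tau/K$, and apply (16). The result is

$$
(1-\tau)S_T(\xi)+\frac\tau K\sum_{\xi'}S_T(\xi')\le\frac{\ln K}\eta+\frac32\sum_{t\le T}\beta_t.
$$

For each pair, (14) gives $m_tv_t^2\le m_t(z_t^2+f_t^2)\le2Lz_t+Lf_t$. Hence (18) implies $\mathbb E\sum_{t\le T}\beta_t\le6\eta LKT$. It also implies $|\mathbb E\,S_T(\xi')|\le T$ for every $\xi'$. Therefore

$$
\mathbb E\,S_T(\xi)\le\frac{\ln K}\eta+9\eta LKT+2\tau T=\frac{\ln K}\eta+41\eta LKT.
$$

**Combining the epochs.** By (19), the expected cumulative regret in any initial part of the epoch is at most

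$$
\frac{\ln(2K)}\eta+41\eta LKn\le13\sqrt{LKn\ln(2K)}.
$$

If $\tau>1$, the right side exceeds $n$, so this bound holds trivially.

Now let $T$ denote total time. Every epoch begun by time $T$ has length at most $T$, and the square roots of these lengths sum to at most $(2+\sqrt2)\sqrt T$. Since $13(2+\sqrt2)<45$, the theorem follows. ∎

### D Proof of Corollary 1

Suppose $C$ is attainable. By Theorem 1, it satisfies (1). Exchanging $\mu$ and $\nu$ and using antisymmetry turns (1) into an equality. Every $i(w)$ is positive, because no $C_q$ vanishes identically.

Fix a future $\omega^0$ and put $U_q(\omega)=C_q(\delta_\omega,\delta_{\omega^0})$. This function is continuous. For any word $w$ leading to $q$, it equals $i(w)G_w$ up to an additive constant. Choose one such $w$ for each $q$. The recursion $G_w(x\omega)=r(wx)+\gamma(wx)G_{wx}(\omega)$ then gives (2), with $\gamma(q,x)=\gamma(wx)\,i(w)/i(wx)$.

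Conversely, assume (2) and suppose there is a pump $(D_w)$ at $q$. Each $\langle U_q,w\cdot D_w\rangle$ is a nonnegative multiple of $\langle U_{qw},D_w\rangle$, which is the gain of $D_w$. For $w=\varnothing$, the multiple is one. Thus $\langle U_q,\sum_ww\cdot D_w\rangle>0$, a contradiction. By Theorem 1, $C$ is attainable.

In the memoryless case,

$$
U(x^n\omega)-U(x^n\omega')=\gamma(x)^n\big(U(\omega)-U(\omega')\big).
$$

The left side tends to zero by continuity, and $U$ is nonconstant, so $\gamma(x)<1$. Iterating (2) gives the stated series. ∎
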